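# A Short Proof of the Identity Condition for Nearest-Neighbor and Potential-Function Classifiers

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Suppose that the decision surface of a two-class nearest-neighbor rule is a single hyperplane. Srihari, White, and Snabb showed that the classifier with exponential potential function has the same surface exactly when the two classes carry equal weight on every normal to that hyperplane. We give a short, self-contained proof. The difference of the class potentials is rescaled to a sum of exponentials, and both directions of the theorem are read from this one sum, with no geometric case analysis.

## 1. INTRODUCTION

The nearest-neighbor (n-n) rule [1] and the potential-function (pf) classifier [2] both label a pattern by its distances from stored samples. Their decision surfaces were compared heuristically in [3]. Srihari, White, and Snabb [4, Theorem 2] found the exact condition for identity when the potential is exponential and the n-n surface is one hyperplane. Theirs is the only earlier proof known to us. It obtains necessity from the linear independence of translated Gaussians, which is asserted without proof. It obtains sufficiency by treating points on and off the hyperplane separately, the latter in two cases through the law of cosines. Here we prove the whole theorem, independence included, from one formula.

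The ingredients have precedents. Grouping the samples by normals is the idea of [4], and our monotonicity step replaces the inequalities used there. Removing a common Gaussian factor from the potentials goes back at least to Specht [5]. The monotonicity step is the simplest case of Descartes' rule of signs, which Feliu and Telek [6, Lemma 3.3] apply along a separating direction for general sums of this type. Isolating a dominant term is a classical device, used by Teicher [7] to identify finite mixtures. No result of these papers is assumed below.

## 2. PRELIMINARIES

Let classes $C_1$ and $C_2$ each be represented by a finite nonempty list of samples in $R^d$, $d\ge1$. The lists may differ in length, and sums over samples count repetitions. Put $\varepsilon_{\mathbf a}=1$ for a sample $\mathbf a$ of $C_1$ and $\varepsilon_{\mathbf a}=-1$ for a sample of $C_2$. As in [4], write

$$[\mathbf x,\mathbf y]=\|\mathbf x-\mathbf y\|^2,\qquad K[\mathbf x,\mathbf y]=e^{-h[\mathbf x,\mathbf y]},\qquad h>0.$$

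The *n-n surface* and the *pf surface* are the respective zero sets of

$$g(\mathbf x)=\min_{\mathbf a\in C_2}[\mathbf x,\mathbf a]-\min_{\mathbf a\in C_1}[\mathbf x,\mathbf a],\qquad f(\mathbf x)=\sum_{\mathbf a}\varepsilon_{\mathbf a}K[\mathbf x,\mathbf a].$$

Given a hyperplane $D$, the *foot* of a sample is its orthogonal projection on $D$. For a foot $\boldsymbol\gamma$, let $S_i(\boldsymbol\gamma)$ consist of the samples of $C_i$ on the normal to $D$ through $\boldsymbol\gamma$. We call $D$ *balanced* if

$$\sum_{\mathbf y\in S_1(\boldsymbol\gamma)}K[\mathbf y,\boldsymbol\gamma]=\sum_{\mathbf z\in S_2(\boldsymbol\gamma)}K[\mathbf z,\boldsymbol\gamma]\qquad\text{for every foot }\boldsymbol\gamma. \tag{1}$$

This is condition (4) of [4].

## 3. IDENTITY CONDITIONS

We begin with a fact that is used tacitly in [4].

LEMMA. *If the n-n surface is a hyperplane $D$, the samples of the two classes lie strictly on opposite sides of $D$.*

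*Proof.* No point is a sample of both classes, since $g$ would then vanish on a ball about it. Thus $g>0$ at the samples of $C_1$ and $g<0$ at those of $C_2$. By continuity, every segment joining two unlike samples meets $D$, and neither of its ends lies on $D$. ∎

THEOREM. *Let $K$ be the exponential potential above, and let the n-n surface be a hyperplane $D$. Then the pf surface equals $D$ iff $D$ is balanced.*

*Proof.* Scaling space by $\sqrt h$, we may take $h=1$. Choose orthonormal coordinates $\mathbf x=(\mathbf u,t)$ in which $D$ is $t=0$, and write each sample as $\mathbf a=(\boldsymbol\gamma_{\mathbf a},s_{\mathbf a})$, so that $\boldsymbol\gamma_{\mathbf a}$ is its foot. By the Lemma we may orient the $t$-axis so that every $s_{\mathbf a}$ has the sign of $\varepsilon_{\mathbf a}$. The pf surface is the zero set of

$$F(\mathbf u,t)=e^{\|\mathbf x\|^2}f(\mathbf x)=\sum_{\mathbf a}\varepsilon_{\mathbf a}\,e^{-\|\mathbf a\|^2}\,e^{2\boldsymbol\gamma_{\mathbf a}\cdot\mathbf u+2s_{\mathbf a}t}. \tag{2}$$

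Every term of (2) is strictly increasing in $t$, so $F$ has at most one zero on each normal to $D$. Hence the pf surface equals $D$ iff $F(\mathbf u,0)=0$ for all $\mathbf u$.

Collecting the terms with a common foot gives

$$F(\mathbf u,0)=\sum_{\boldsymbol\gamma}c_{\boldsymbol\gamma}\,e^{2\boldsymbol\gamma\cdot\mathbf u},\qquad c_{\boldsymbol\gamma}=e^{-\|\boldsymbol\gamma\|^2}\sum_{\mathbf a:\ \boldsymbol\gamma_{\mathbf a}=\boldsymbol\gamma}\varepsilon_{\mathbf a}e^{-s_{\mathbf a}^2}. \tag{3}$$

Since $e^{-s_{\mathbf a}^2}=K[\mathbf a,\boldsymbol\gamma_{\mathbf a}]$, condition (1) says that every $c_{\boldsymbol\gamma}$ is zero. If it holds, (3) vanishes identically. If it fails, let $\boldsymbol\mu$ be a foot of greatest norm among those with nonzero coefficient. Any other such foot $\boldsymbol\gamma$ satisfies $2\boldsymbol\gamma\cdot\boldsymbol\mu<\|\boldsymbol\gamma\|^2+\|\boldsymbol\mu\|^2\le2\|\boldsymbol\mu\|^2$, so

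$$e^{-2r\|\boldsymbol\mu\|^2}F(r\boldsymbol\mu,0)\to c_{\boldsymbol\mu}\ne0\qquad\text{as }r\to\infty,$$

and (3) does not vanish identically. ∎

The proof includes the cases $\boldsymbol\mu=\mathbf 0$ and $d=1$, in which (3) has at most one nonzero term. It also shows that under (1) the function $F$ has the sign of $t$, so the two classifiers assign the same class to every point off $D$.

The argument based on (3) makes no use of the signs of the $s_{\mathbf a}$. It therefore also yields the necessary condition for several hyperplanes that is stated without proof in [4].

COROLLARY 1. *If the n-n surface and the exponential pf surface are identical, then any hyperplane $H$ having a nonempty relatively open subset in that surface lies wholly in it and is balanced.*

*Proof.* The restriction of $f$ to $H$ is real analytic and vanishes on a nonempty open subset, so it vanishes on $H$. Now apply the argument based on (3) with $H$ in place of $D$. ∎

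## 4. DETERMINING IDENTITY

When the n-n surface is a known hyperplane, identity is tested by sorting the samples according to their feet and comparing the two sums in (1). For rational data the exponentials need not be evaluated. This follows from Hermite's theorem [8] that $e$ is transcendental, which plays no part in Section 3.

COROLLARY 2. *Suppose that $h$ and all sample coordinates are rational, and that the n-n surface is a hyperplane $D$. Then the exponential pf surface equals $D$ iff reflection in $D$ interchanges the two lists of samples, counting repetitions.*

*Proof.* Such symmetry gives (1), and hence identity. Conversely, assume identity, so that (1) holds. Each point of $D$ lies on the perpendicular bisector of an unlike pair. Since $D$ is not a finite union of proper affine subspaces, it is one of these bisectors and has a rational equation. The numbers $h[\mathbf a,\boldsymbol\gamma_{\mathbf a}]$ are therefore rational, with a common denominator $q$.

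Each equation in (1) now equates two integer polynomials evaluated at the transcendental number $e^{-1/q}$, so the polynomials coincide. Thus on each normal, every distance from $D$ occurs equally often in the two classes. By the Lemma, this is the asserted symmetry. ∎

Rationality cannot simply be dropped. Take $d=h=1$, with $C_1$ at $\sqrt{\ln2},\sqrt{\ln3},\sqrt{\ln6}$ and $C_2$ at $-\sqrt{\ln2},-\sqrt{\ln(10/3)},-\sqrt{\ln5}$. The n-n surface is the origin, and it is balanced because $\frac12+\frac13+\frac16=\frac12+\frac3{10}+\frac15$. This is an instance of the nonsymmetric configuration (ii) of [4].

## 5. CONCLUDING REMARKS

For an exponential potential and a single n-n hyperplane, the identity condition rests on two properties of the sum (2). It increases across the hyperplane, and on the hyperplane its coefficients are positive multiples of the imbalances of the normals. The n-n hypothesis serves only to separate the classes, so the same proof shows that any strictly separating hyperplane is the pf surface iff it is balanced. For n-n surfaces made of several hyperplanes we have proved only the necessity of balance, and we make no claim about its sufficiency.

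REFERENCES

1. T. M. Cover and P. E. Hart, Nearest neighbor pattern classification, *IEEE Trans. Information Theory* IT-13:21–27 (1967).
2. O. A. Bashkirov, E. M. Braverman, and I. B. Muchnik, Potential function algorithms for pattern recognition learning machines, *Automat. Remote Control* 25:629–631 (1964).
3. B. G. Batchelor, A comparison of the decision surfaces of the nearest-neighbor and potential function classifiers, *Information Sci.* 5:171–178 (1973).
4. S. N. Srihari, L. J. White, and T. Snabb, Identity conditions for nearest-neighbor and potential-function classifiers, *Information Sci.* 19:21–31 (1979).
5. D. F. Specht, Generation of polynomial discriminant functions for pattern recognition, *IEEE Trans. Elec. Comp.* EC-16:308–319 (1967).
6. E. Feliu and M. L. Telek, On generalizing Descartes' rule of signs to hypersurfaces, arXiv:2107.10002 (2021).
7. H. Teicher, Identifiability of finite mixtures, *Ann. Math. Statist.* 34:1265–1269 (1963).
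8. C. Hermite, Sur la fonction exponentielle, *C. R. Acad. Sci. Paris* 77 (1873).
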